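# How Accurate Must Loss-Guided Generation Be? Error Thresholds for Convex Risk-Averse Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Loss-guided generation trains a model against rare failures by steering a generative model toward high-loss inputs. Its analysis assumes exact guided samples, whereas practical guidance is approximate. We study which sampling errors training can survive. We consider conditional value-at-risk (CVaR) minimization with nonnegative convex losses in $d$ parameters, a sampler that returns no likelihood ratios, and a search region of bounded relative size. Let $q$ be the intended law of a sample and $\tilde q$ the delivered law.

The two directions of error behave very differently. If $\tilde q\le\Gamma q$, then $\tilde O(d/\epsilon^2)$ samples give an expected ratio of optimal to achieved CVaR of at least $(1-\epsilon)/\Gamma$, and the factor $\Gamma$ is asymptotically optimal. If instead $q\le(1+\eta)\tilde q$, any fixed approximation ratio can require $e^{\Omega(\eta^2d)}$ samples. If $\tilde q\le(1+\epsilon)q$ apart from spurious mass $\eta\le\epsilon$, then for small fixed $\epsilon$ the worst-case cost of a $1+O(\epsilon)$ approximation is $e^{\Theta(\eta d)}$, up to polynomial factors. Finally, if the sampler stays accurate when it also upweights a chosen box of gradients, constant total variation error suffices with polynomially many samples. All bounds are independent of the confidence level.

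## 1 Introduction

A risk-averse learner cares about a small fraction of its inputs, and ordinary sampling rarely shows it that fraction. Kim et al. (2025) proposed to generate those inputs instead. Their method, RAMIS, guides a pretrained diffusion model toward
$$q(\mathbf x)\propto\varphi(\ell(\theta_0;\mathbf x))\,p(\mathbf x),$$
where $\ell(\theta_0;\cdot)$ is the loss of a reference model and $\varphi$ is non-decreasing. It then minimizes an importance-weighted CVaR objective.

Their convergence theorem assumes that samples come from $q$. Their implementation uses an approximate guidance term, and they list the resulting error as a limitation. This raises the question we address: *in what sense, and how closely, must a guided sampler match its target for risk-averse training to succeed?*

Experience with importance sampling suggests that the sampler should cover its target, so that missing a mode is the main danger. We show that for convex training without likelihood ratios, the main danger is producing inputs more often than the target does.

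Our results concern nonnegative convex losses and depend on a parameter $\Lambda$ that measures the size of the search region (Definition 2).

- **Bounded over-generation is benign.** If $\tilde q\le\Gamma q$, an exponential-weights method loses only the factor $\Gamma$, which is unavoidable. It also tolerates arbitrary spurious mass of order $\epsilon/(d\ln(\Lambda/\epsilon))$ (Theorem 1).
- **Coverage is not enough.** A sampler with $q\le(1+\eta)\tilde q$ can force $e^{\Omega(\eta^2d)}$ calls. This holds even if the learner chooses a new reference model and a new $\varphi$ at every call (Theorem 2).
- **Spurious mass has a threshold.** Suppose $\tilde q\le(1+\epsilon)q$ apart from mass $\eta\le\epsilon$, with $\epsilon$ a small constant and $\Lambda$ a large one. Polynomially many calls give a $1+O(\epsilon)$ approximation if and only if $\eta=O(\ln d/d)$ (Theorem 3).
- **Localized guidance removes the threshold.** If the sampler can also upweight a box of gradients, total variation error $\eta<1/2$ costs only $O(\eta)$ in the ratio of optimal to achieved CVaR, in every dimension (Theorem 4).

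## 2 Related Work

**Importance sampling for risk-averse optimization.** With ordinary samples, the cost of CVaR minimization grows with the inverse tail probability (Levy et al., 2020). Proposals that adapt to the current decision are studied by Parpas et al. (2015), Aolaritei et al. (2025), Asness et al. (2026), and Brenner and Amin (2026). These methods correct the proposal with importance weights. As Brenner and Amin note, guided generators do not supply likelihood ratios. Kim et al. (2025) use the weights of the intended law. We are not aware of earlier matching bounds on the error that such a sampler may make.

**Inexact generative sampling.** Guarantees for diffusion samplers are commonly stated in total variation or Kullback–Leibler divergence (Chen et al., 2023; Gu et al., 2026). Zhang and Li (2026) optimize decisions against misspecification of the generator. We take a sampling guarantee as given and ask what training can do with it.

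**Optimization with inexact oracles.** The closest results concern erroneous function values. Singer and Vondrák (2015) prove hardness for errors slightly above $d^{-1/2}$, Belloni et al. (2015) tolerate additive error $\epsilon/d$, and Risteski and Li (2016) determine the threshold for Lipschitz functions. Feldman et al. (2017) minimize bounded convex losses with statistical queries of tolerance of order $\epsilon/d$. Our lower bounds use the hidden-solution strategy of this literature. They need different instances, because each sample reveals an entire convex function and the learner may reweight the losses. Robust gradient methods (Diakonikolas et al., 2019) assume moment bounds that we do not have.

**Techniques.** Algorithm 1 is a form of continuous exponential weights (Hazan et al., 2007). Paes Leme et al. (2022) use log-concave density updates to withstand corrupted feedback, and sampling the constraints violated by the current solution goes back to Clarkson (1995). Theorem 4 uses the principle of Sinclair and Jerrum (1989) that approximate counts on a tree yield accurate samples, recently applied to generative models by Rohatgi et al. (2025) and Golowich et al. (2026). We use a branching version, in the spirit of Aldous and Vazirani (1994), that allows adaptive errors.

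## 3 Preliminaries and Problem Formulation

### 3.1 Guided Sampling and Its Errors

A *loss-guided query* consists of a model $\theta$ and a non-decreasing $\varphi:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$. Its target is
$$q(d\mathbf x)=\frac{\varphi(\ell(\theta;\mathbf x))\,p(d\mathbf x)}{Z},\qquad Z=\mathbb E_p[\varphi(\ell(\theta;\mathbf X))].\tag{1}$$
A call returns one input and nothing else. If $Z\in\{0,\infty\}$, it returns a failure symbol. A constant $\varphi$ requests an ordinary sample. Training-free guidance (Chung et al., 2023) needs no retraining when the query changes, so we let the learner change it at every call.

**Definition 1.** Let $\Gamma\ge1$ and $\eta\ge0$. A *$(\Gamma,\eta)$-sampler* answers each query, conditionally on the past, from a law $\tilde q$ such that
$$\tilde q(E)\le\Gamma q(E)+\eta\quad\text{for every event }E.\tag{2}$$
We call $\Gamma$ the *distortion* and $\eta$ the *spurious mass*.

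Equivalently, $\tilde q\le\Gamma q+\nu$ for a measure $\nu$ of mass at most $\eta$. This is the approximate max-divergence of Dwork et al. (2010). For example, sampling from $q$ restricted to modes of total mass $1/\Gamma$ gives a $(\Gamma,0)$-sampler. Total variation error $\eta$ is the case $\Gamma=1$. If $p$ is the true data law, (2) covers errors of both the generator and the guidance.

### 3.2 Convex CVaR Minimization

For a confidence level $\beta\in[0,1)$ and $\phi=(\theta,\alpha)$, put
$$f(\phi;\mathbf x)=\alpha+\frac{(\ell(\theta;\mathbf x)-\alpha)^+}{1-\beta},\qquad F(\phi)=\mathbb E_p[f(\phi;\mathbf X)].$$
The CVaR of $\theta$ is $R(\theta)=\min_\alpha F(\theta,\alpha)$ (Rockafellar and Uryasev, 2000). Let $R^*=\inf_{\theta\in\Theta}R(\theta)$.

**Definition 2.** For $\Lambda\ge2$, the class $\mathcal P(d,\Lambda,\beta)$ consists of the instances with the following properties.

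1. The set $\Theta\subset\mathbb R^d$ is compact and convex, with nonempty interior.
2. Every $\ell(\cdot;\mathbf x)$ is nonnegative and convex, $\mathbb E_p[\ell(\theta;\mathbf X)]<\infty$ on $\Theta$, and $R^*>0$.
3. We have $\operatorname{vol}\{R\le2R^*\}\ge\Lambda^{-d}\operatorname{vol}\Theta$, and a scale $U\in[2R^*,\Lambda R^*]$ is given.

The learner knows $\Theta,\ell,\beta,\Lambda$ and $U$, but not $p$.

By convexity, the volume condition holds whenever $R\le\Lambda R^*$ on $\Theta$. We assume no Lipschitz constant, no smoothness, and no moment beyond the first. We count sampler calls and treat other computation as exact. Losses and chosen subgradients are measurable in $\mathbf x$.

## 4 Risk-Averse Training from Inexact Guided Samples

### 4.1 Algorithm

The algorithm keeps a log-concave density on $\Omega=\Theta\times[0,U]$ and guides the sampler with its mean.

**Algorithm 1.** Given $\gamma\in(0,1)$, set $H=(d+1)\ln(2\Lambda/\gamma)$ and $K=\lceil H/\gamma^2\rceil$. Let $\rho_0$ be uniform on $\Omega$. For $k=0,\dots,K-1$:

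1. Let $\phi_k=(\theta_k,\alpha_k)$ be the mean of $\rho_k$.
2. Query $\theta_k$ with $\varphi(s)=\alpha_k+(s-\alpha_k)^+/(1-\beta)$, and receive $\mathbf x_k$.
3. With $g_k\in\partial f(\phi_k;\mathbf x_k)$, set
$$T_k(\phi)=\big(f(\phi_k;\mathbf x_k)+\langle g_k,\phi-\phi_k\rangle\big)^+,\qquad\psi_k=T_k/\mathbb E_{\rho_k}[T_k].$$
4. Set $\rho_{k+1}\propto\rho_ke^{-\gamma\psi_k}$.

Return $\hat\phi=(\hat\theta,\hat\alpha)=\phi_k$ with probability proportional to $(1+1/K)^{-(k+1)}$.

Every sample, whatever its origin, gives a penalty of average one under $\rho_k$. Omitting samples therefore cannot stall the method. The only danger is that near-optimal models are penalized too much, and an upper bound on $\tilde q$ controls this. A spurious sample can give them a penalty of order $d$, which explains the threshold below.

### 4.2 Theoretical Analysis

All theorems hold for every $\beta\in[0,1)$. The constant $c>0$ is absolute. Proofs are in Appendix A.

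**Theorem 1 (Distortion).** *Let $\epsilon\in(0,1)$. Algorithm 1 with $\gamma=\epsilon/118$ makes $O(d\ln(\Lambda/\epsilon)/\epsilon^2)$ calls. For every instance in $\mathcal P(d,\Lambda,\beta)$ and every $(\Gamma,\eta)$-sampler with $\eta\le c\epsilon/(d\ln(\Lambda/\epsilon))$,*
$$\mathbb E\left[\frac{R^*}{R(\hat\theta)}\right]\ge\frac{1-\epsilon}{\Gamma}.$$
*Conversely, if $\Lambda\ge\Gamma$, no learner can guarantee more than $\frac1\Gamma+\frac{1-1/\Gamma}{d+1}$. This holds even with $\eta=0$, any number of calls, and arbitrary weight functions in (1).*

**Remark 1.** The algorithm does not use $\Gamma$, $\eta$ or $Z$. For $\Gamma\le1+\epsilon$ and small $\epsilon$, Markov's inequality gives $R(\hat\theta)\le(1+O(\epsilon))R^*$ with probability at least $2/3$.

**Theorem 2 (Lower bounds).** *Let $\Delta>0$ and $\delta\in(0,1)$, and consider any learner making at most $N\ge1$ loss-guided queries. In each case below, there are an instance in $\mathcal P(d,\Lambda,\beta)$ and a sampler of the stated kind for which*
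$$R(\hat\theta)\ge(1+\Delta)R^*\quad\text{with probability at least }1-\delta.$$

*(a) The sampler satisfies $q\le(1+\eta)\tilde q$ on every query. Here $0<\eta\le1$, $\Lambda\ge2\Delta$, and $\ln(2N/\delta)\le c\eta^2d$.*

*(b) The sampler is a $(1+\epsilon,\eta)$-sampler. Here $0<\eta\le\epsilon\le\min(\Delta,1)$ and, with $A=\min(\Delta,1)/\epsilon$,*
$$\Lambda\ge\max(240A,2\Delta),\qquad\ln\frac{2Nd}{\epsilon\delta}\le\frac{c\,\eta d}{A^3\epsilon}.$$

**Remark 2.** In (a), the total variation distance, $\mathrm{KL}(q\|\tilde q)$ and $\chi^2(q\|\tilde q)$ are all at most $\eta$. So no dimension-independent accuracy in these measures guarantees a fixed approximation ratio with polynomially many calls. In (b), constant $A$ shows that the tolerance $\epsilon/d$ of Theorem 1 is optimal in both parameters, up to logarithms.

For fixed $\epsilon$ and $\Lambda$, the exponent in (b) is tight.

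**Theorem 3 (The cost of spurious mass).** *There are absolute constants $\epsilon_0,C_0,\Lambda_0>0$ with the following property. Fix $0<\epsilon\le\epsilon_0$ and $\Lambda\ge\Lambda_0$. Let $N^*\ge1$ be the least number of loss-guided queries that guarantees $R(\hat\theta)\le(1+C_0\epsilon)R^*$ with probability $2/3$, over $\mathcal P(d,\Lambda,\beta)$ and all $(1+\epsilon,\eta)$-samplers. For all $d\ge2$ and $0\le\eta\le\epsilon$,*
$$c_1\eta d-C_1\ln d\ \le\ \ln N^*\ \le\ C_1(\eta d+\ln d),$$
*where $c_1,C_1>0$ depend only on $\epsilon$ and $\Lambda$. In particular, $N^*$ is polynomial in $d$ if and only if $\eta=O(\ln d/d)$.*

No choice of $\varphi$ avoids these lower bounds, but a richer query does. A *localized query* also names a set $B$ and a number $t>0$. Its target is
$$q(d\mathbf x)\propto\varphi(\ell(\theta;\mathbf x))\,\big(t+\mathbf 1_B(\mathbf x)\big)\,p(d\mathbf x).$$
We only use sets $B$ on which the rescaled value and subgradient of $f$ at the current iterate lie in a box.

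**Theorem 4 (Localized guidance).** *Suppose every localized query is answered within total variation distance $\eta$ of its target, for a known $\eta<1/2$. For each $\epsilon\in(0,1)$, there is a learner that makes $\operatorname{poly}(d,\ln\Lambda,1/\epsilon,1/(1-2\eta))$ calls and, on every instance in $\mathcal P(d,\Lambda,\beta)$, achieves*
$$\mathbb E\left[\frac{R^*}{R(\hat\theta)}\right]\ge\left(\frac{1-2\eta}{1+2\eta}\right)^2-\epsilon\ \ge\ 1-8\eta-\epsilon.$$
*No learner can guarantee more than $1-\eta/2$.*

The proof converts total variation error into distortion and then applies the analysis of Algorithm 1.

## 5 Discussion, Limitations, and Future Directions

The results suggest judging a guided sampler by how much it over-generates. If over-generation cannot be controlled, tuning $\varphi$ does not help in the worst case, while probing specific regions does.

**Limitations.** The upper bounds require convexity. Algorithm 1 needs integrals against log-concave densities. These admit randomized polynomial-time approximations (Lovász and Vempala, 2007), but we do not analyze that error. The lower bounds concern worst-case samplers rather than a particular diffusion heuristic, and they exclude samplers that report likelihood ratios. Theorem 4 needs accuracy even when a very rare box is upweighted, which may be demanding in practice.

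**An open question.** Theorem 3 allows a fixed distortion above one. For loss-guided queries with total variation error alone, and fixed $\epsilon$ and $\Lambda$, our results place the threshold between the orders $\ln d/d$ and $\sqrt{\ln d/d}$. We have not closed this gap.

## A Technical Results

| Notation | Description |
|---|---|
| $q,\ \tilde q$ | Intended and delivered laws |
| $R,\ F$ | CVaR and its joint objective in $\phi=(\theta,\alpha)$ |
| $\rho_k,\ \phi_k,\ \Sigma_k$ | Density at step $k$, its mean and its covariance |
| $G$ | Near-optimal set $\{\phi\in\Omega:F(\phi)\le(1+\gamma)R^*\}$ |
| $V_k$ | Potential $-\ln\rho_k(G)\ge0$ |
| $\langle\psi\rangle_k$ | Conditional mean $\mathbb E_{\rho_k}[\psi\mid G]$ |

We use the following facts (Lovász and Vempala, 2007, Section 5). Linear images of log-concave laws are log-concave. A real log-concave $z$ with mean zero and variance one has density at most one, $\mathbb P(z\ge0)\ge1/e$, and $\mathbb P(|z|>t)\le e^{1-t}$. Hence, for any event $E$ of probability $e^{-V}$,
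$$\mathbb E[z^+]\ge\int_0^{1/e}\Big(\frac1e-t\Big)dt>\frac1{15},\qquad\mathbb E\big[|z|\,\big|\,E\big]\le\int_0^\infty\min(1,e^{V+1-t})\,dt=V+2.\tag{3}$$

The lower bounds use a standard embedding of means into CVaR. If $\ell(\theta;\mathbf X)=0$ with probability at least $\beta$, then $\alpha=0$ minimizes $F(\theta,\cdot)$, so
$$R(\theta)=\mathbb E_p[\ell(\theta;\mathbf X)]/(1-\beta).\tag{4}$$

### A.1 Proof of Theorem 1

**Initial potential.** Shrink $\{R\le2R^*\}$ toward points whose risk tends to $R^*$. By convexity,
$$\operatorname{vol}\{R\le(1+\gamma/2)R^*\}\ge\Big(\frac{\gamma}{2\Lambda}\Big)^d\operatorname{vol}\Theta.$$
Fix $\theta$ in this set. Since $\ell\ge0$ and $F(\theta,\alpha)\ge\alpha$, the function $F(\theta,\cdot)$ has a minimizer $\alpha_\theta\in[0,R(\theta)]$. Its slope is at most one. So $(\theta,\alpha)\in G$ for all $\alpha\in[\alpha_\theta,\alpha_\theta+\gamma R^*/2]\subset[0,U]$. This interval has length at least $\gamma U/(2\Lambda)$. Therefore $V_0\le H$.

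**Cuts.** Let $y=\Sigma_k^{-1/2}(\phi-\phi_k)$. A *cut* at step $k$ is a function
$$\psi=(a+\langle v,y\rangle)^+\quad\text{with}\quad a\in[0,1],\qquad\mathbb E_{\rho_k}[\psi]=1.$$
Cuts are convex, so every $\rho_k$ is log-concave. Since $\psi\ge\langle v,y\rangle^+$, (3) gives
$$\|v\|\le15,\qquad\mathbb E_{\rho_k}[\psi^2]\le226,\qquad\langle\psi\rangle_k\le1+15(V_k+2)\le31(1+V_k).\tag{5}$$

Write $\psi_{\mathbf x}$ for the function that line 3 builds from an input $\mathbf x$. The point $\phi_k$ is interior, so subgradients exist and $f(\phi_k;\mathbf x)\ge\alpha_k>0$. Jensen's inequality gives $\mathbb E_{\rho_k}[T_k]\ge f(\phi_k;\mathbf x)$. Convexity and nonnegativity give $T_k\le f(\cdot;\mathbf x)$. Thus $\psi_{\mathbf x}$ is a cut, and
$$\psi_{\mathbf x}(\phi)\le f(\phi;\mathbf x)/f(\phi_k;\mathbf x).$$
The target at step $k$ is $q=f(\phi_k;\cdot)\,p/F(\phi_k)$. So $\mathbb E_q[\psi_{\mathbf X}(\phi)]\le F(\phi)/F(\phi_k)$, and averaging over $G$ gives
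$$\mathbb E_q\langle\psi_{\mathbf X}\rangle_k\le(1+\gamma)R^*/F(\phi_k).\tag{6}$$

**Lemma 1.** *Run Algorithm 1 with any random cuts $\psi_k$ that satisfy*
$$\mathbb E\big[\langle\psi_k\rangle_k\,\big|\,\text{past}\big]\le\Gamma(1+\gamma)\frac{R^*}{F(\phi_k)}+\frac{\gamma}{2H}(1+V_k).\tag{7}$$
*Then $\mathbb E[R^*/F(\hat\phi)]\ge(1-118\gamma)/\Gamma$.*

*Proof.* By $e^{-s}\le1-s+s^2/2$ for $s\ge0$, by (5), and by Jensen's inequality,
$$V_{k+1}-V_k=\ln\mathbb E_{\rho_k}[e^{-\gamma\psi_k}]-\ln\langle e^{-\gamma\psi_k}\rangle_k\le-\gamma+113\gamma^2+\gamma\langle\psi_k\rangle_k.$$
In particular, each $V_k$ is bounded. Put $e_k=\mathbb E[R^*/F(\phi_k)]$. Since $H\ge1$ and $K\le2H/\gamma^2$, (7) gives
$$\mathbb E V_{k+1}\le(1+1/K)\,\mathbb E V_k+\gamma\big(\Gamma(1+\gamma)e_k-1+114\gamma\big).$$
Multiply by $\omega_k=(1+1/K)^{-(k+1)}\ge1/e$ and sum over $k<K$. The potentials telescope. Using $V_K\ge0$ and $V_0\le H$,
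$$\Gamma(1+\gamma)\frac{\sum_k\omega_ke_k}{\sum_k\omega_k}\ge1-114\gamma-\frac{eH}{\gamma K}\ge1-117\gamma.$$
The weighted average on the left is $\mathbb E[R^*/F(\hat\phi)]$. ∎

**Upper bound.** Write $\tilde q\le\Gamma q+\nu$, where $\nu$ has mass at most $\eta$. Apply (6) to $\Gamma q$ and the last bound of (5) to $\nu$. This yields (7) whenever $\eta\le\gamma/(62H)$, which holds for small enough $c$. Lemma 1 and $R(\hat\theta)\le F(\hat\phi)$ give the claim.

**Converse.** Let $\Theta$ be the simplex with $d+1$ vertices, and let input $i$ have loss $\theta_i$. Let $p_0$ give mass $\beta$ to an input of zero loss and spread the rest evenly over these $d+1$ inputs. Obtain $p_u$ by dividing the mass of input $u$ by $\Gamma$ and renormalizing. By (4),
$$R_u(\theta)/R^*=\Gamma-(\Gamma-1)\theta_u,$$
and $R^*$ does not depend on $u$. With $U=2R^*$, these instances belong to the class.

For any weight function, the targets under $p_0$ and $p_u$ satisfy $q_0\le\Gamma q_u$. The sampler may therefore always answer from $q_0$, and then the law of $\hat\theta$ does not depend on $u$. By convexity in $\theta_u$,
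$$R^*/R_u(\theta)\le1/\Gamma+(1-1/\Gamma)\theta_u.$$
Averaging over $u$ completes the proof. ∎

### A.2 Proof of Theorem 2

**Parameters.** We choose them as follows.

- In (a), let $L=\ln(2N/\delta)$, $n=\lceil4/\eta\rceil$ and $h=1$.
- In (b), let $L=\ln(2Nd/(\epsilon\delta))$, $n=\lceil5281A^2\epsilon/\eta\rceil$, $b=1/(240A)$ and $h=1/(bn)\le1$.

Let $m=\lfloor d/n\rfloor$. For small enough $c$, the hypotheses give $m\ge18nL$ in (a) and $m\ge3L/b$ in (b). In both cases $4\le n\le d$ and $m\ge18L$.

**Instances.** Let $\Theta$ be the set of nonnegative $m\times n$ matrices whose rows sum to one. Pad it to dimension $d$ with unused coordinates in $[0,1]$. For a set $S$ of entries, write $\theta(S)=\frac1m\sum_{(j,i)\in S}\theta_{ji}$.

An input consists of a *type* and a multiplier $\xi$. Its loss is $\xi$ times the shape of its type. Under a reference law $p_0$, the multiplier is independent of the type and has density $r\xi^{-r-1}$ on $[1,\infty)$, where $r=1+1/\ln n$. Thus $1<r\le2$ and $n^{r-1}=e$. The types are listed below, with $\pi$ chosen so that the masses sum to one.

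| Type | Shape | Mass under $p_0$ |
|---|---|---|
| null | $0$ | $\beta$ |
| floor | $h$ | $\pi/(2\Delta nh)$ |
| each entry $(j,i)$ | $\theta_{ji}$ | $\pi/(mn)$ |
| in (b) only, each set $S$ of at most $bmn$ entries | $(\theta(S)-3b)^+$ | $2\pi/(\epsilon b^2)$ |

Identify $u\in[n]^m$ with the vertex of $\Theta$ that has ones at the entries $(j,u_j)$. Call these $m$ entry types *fake*, and call a set type $S$ fake if $u(S)>2b$. Let $p_u$ be $p_0$ conditioned on the type not being fake. By symmetry, the mass removed does not depend on $u$.

Put $o_u(\theta)=\frac1m\sum_j\theta_{j,u_j}$. The set types that are not fake have zero loss on $u+b(\Theta-u)$. By (4), the optimal risk is the contribution of the floor, which does not depend on $u$, and
$$R_u(\theta)\ge\big(1+2\Delta(1-o_u(\theta))\big)R^*.\tag{8}$$
On $u+\Lambda^{-1}(\Theta-u)$, equality holds and $R_u\le2R^*$. With $U=2R^*$, the instance belongs to $\mathcal P(d,\Lambda,\beta)$.

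**Effect of $\varphi$.** For a query $(\theta,\varphi)$, put $w(s)=\mathbb E[\varphi(\xi s)]$. This function is non-decreasing. For $\lambda\ge1$, the density of $\lambda\xi$ is at most $\lambda^r$ times that of $\xi$, so
$$w(\lambda s)\le\lambda^rw(s).\tag{9}$$
If $w(1)\in\{0,\infty\}$, the query fails for every $u$ and reveals nothing. Otherwise $0<w(s)<\infty$ on $(0,1]$. The *weight* of a type is its mass times $w$ of its shape. Let $Z_0$ be the total weight and $q_0$ the target under $p_0$. The target $q_u$ under $p_u$ is $q_0$ conditioned on the type not being fake.

**Reduction.** We will assign to each query a reference answer that does not depend on $u$. For each fixed query, it will meet the required accuracy for all but a $\delta/(2N)$ fraction of the vertices $u$. The sampler for $u$ uses the reference answer when it is accurate enough and the exact target otherwise.

Run the learner against the reference answers, and draw $u$ uniformly and independently. With probability at least $1-\delta/2$, this run coincides with the run against the sampler for $u$. Given its output $\hat\theta$, the overlap $o_u(\hat\theta)$ is an average of $m$ independent variables in $[0,1]$ with mean $1/n$. By Hoeffding's inequality, it exceeds $1/2$ with probability at most $e^{-m/18}\le\delta/2$. The theorem then follows from (8) by averaging over $u$.

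**Reference answers for (a).** Answer from $q_0$. Its fake mass is at most
$$Y=\frac{\sum_jw(\theta_{j,u_j})}{\sum_{j,i}w(\theta_{ji})}.$$
By (9) and convexity, each row satisfies $\sum_iw(\theta_{ji})\ge w(1)\sum_i\theta_{ji}^r\ge w(1)/e$. So $Y$ is a sum of independent terms in $[0,e/m]$, with $\mathbb EY=1/n$. The Chernoff bound gives
$$\mathbb P(Y>2/n)\le e^{-m/(3en)}\le e^{-L}=\delta/(2N).$$
When $Y\le2/n$, we have $q_u\le q_0/(1-2/n)\le(1+\eta)q_0$, as required.

**Reference answers for (b).** Call an entry *heavy* if $\theta_{ji}>h$ and *light* otherwise. The set $S_\theta$ of heavy entries has at most $m/h=bmn$ elements, so it is one of the set types. We discard types of total $q_0$-mass at most $\epsilon/2$, chosen without reference to $u$.

*Case 1: $\theta(S_\theta)>4b$.* Discard all entry types. By (9), their weight is at most $\pi w(1)\le\pi b^{-2}w(b)$. The type $S_\theta$ alone has weight at least $2\pi w(b)/(\epsilon b^2)$. The discarded mass is thus at most $\epsilon/2$, and no fake entry remains.

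*Case 2: $\theta(S_\theta)\le4b$.* Discard the heavy entries. The light entries sum to at least $m/2$, so convexity gives
$$\sum_{\rm light}\theta_{ji}^r\ge(mn)^{1-r}(m/2)^r\ge\frac m{4e}.$$
By (9) and $h\le1$, their weight is at least
$$\frac{\pi}{mn}\cdot\frac{w(h)}h\cdot\frac m{4e}\ge\frac{\pi b\,w(h)}{11}.$$
The floor has weight $\pi b\,w(h)/(2\Delta)$. Since $A\epsilon=\min(\Delta,1)$, these two bounds give
$$Z_0\ge\frac{\pi b\,w(h)}{11A\epsilon}.$$

A heavy entry has $1<\theta_{ji}/h\le n$, so $w(\theta_{ji})\le e\,w(h)\theta_{ji}/h$ by (9). The heavy entries therefore have total weight at most $4e\pi b^2w(h)$. Their $q_0$-mass is at most $44ebA\epsilon\le\epsilon/2$.

At most $m$ light entries are fake. Their weight is at most $\pi w(h)/n$, so their $q_0$-mass is at most $11A\epsilon/(bn)=2640A^2\epsilon/n$.

*Accuracy.* In both cases, answer from $\tilde q$, defined as $q_0$ conditioned on the retained types. Then $\tilde q\le(1+\epsilon)q_0\le2q_0$. On types that are not fake, $q_0\le q_u$. It remains to show that the fake types have $\tilde q$-mass at most $\eta$.

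Fake entries contribute at most $5280A^2\epsilon/n$. For a fixed set type $S$, the count $m\,u(S)$ is a sum of independent indicators with total mean at most $bm$. So $S$ is fake with probability at most $e^{-bm/3}\le e^{-L}$. Because $\tilde q$ does not depend on $u$, Markov's inequality gives
$$\mathbb P_u\big(\tilde q(\text{fake sets})>\epsilon/n\big)\le ne^{-L}/\epsilon\le\delta/(2N).$$
Outside this event, the fake mass is at most $5281A^2\epsilon/n\le\eta$. ∎

### A.3 Proof of Theorem 3

We first show that inexact samples give multiplicative estimates of expectations.

**Lemma 2.** *Let $w_1>0$ and $w_2\ge0$ be integrable, and put $\mu=\mathbb E_pw_2/\mathbb E_pw_1$. Suppose every target proportional to $(tw_1+w_2)p$, $t>0$, can be sampled within total variation $\eta<1/2$. Given $\gamma,\delta\in(0,1)$ and $0<\mu_{\min}<\mu_{\max}$, put*
$$\kappa=(1+\gamma)^2\,\frac{1+2\eta}{1-2\eta}.$$
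*With a number of calls polynomial in $1/\gamma$, $1/(1-2\eta)$, $\ln(\mu_{\max}/\mu_{\min})$ and $\ln(1/\delta)$, one can compute $\hat\mu$ such that, with probability at least $1-\delta$, one of the following holds:*

- *$\hat\mu=0$ and $\mu\le\kappa\mu_{\min}$;*
- *$\hat\mu>0$ and $\min(\mu,\mu_{\max})/\kappa\le\hat\mu\le\kappa\mu$.*

*Proof.* Scan $t=\mu_{\max}(1+\gamma)^{-j}$ for $j=0,1,\dots$, through the first value at most $\mu_{\min}$. Under the target, the statistic $w_2/(tw_1+w_2)\in[0,1]$ has mean $\mu/(t+\mu)$. By Azuma's inequality, polynomially many calls estimate all these means within $\eta'=\eta+\gamma(1-2\eta)/8$, with probability at least $1-\delta$.

Return the first $t$ whose estimate is at least $1/2$, or zero if there is none. Put $\kappa'=(1+2\eta')/(1-2\eta')\le\kappa/(1+\gamma)$. An estimate of at least $1/2$ implies $t\le\kappa'\mu$, and a smaller estimate implies $\mu\le\kappa't$. Apply the first implication to the returned value. Apply the second to its predecessor, if there is one, or to the last value if zero is returned. ∎

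**Upper bound.** At each call, $\min(\tilde q,(1+\epsilon)q)$ has mass at least $1-\eta$. We can therefore write $\tilde q=(1-\eta)q'+\eta q''$ for probability laws $q',q''$ with $q'\le\frac{1+\epsilon}{1-\eta}q$. The choices between these two components are independent coin flips.

Run Algorithm 1 with $\gamma=\epsilon/118$. With probability $(1-\eta)^K\ge e^{-2\eta K}$, every call uses $q'$. Conditionally on this event, Lemma 1 gives $\mathbb E[R^*/F(\hat\phi)]\ge1-3\epsilon$. Markov's inequality then gives $F(\hat\phi)\le R^*/(1-6\epsilon)$ with conditional probability at least $1/2$. These bounds hold given any earlier runs. So among $J=\lceil4e^{2\eta K}\rceil$ runs, one returns such a point with probability at least $1-e^{-2}$.

Estimate $F$ at each output using Lemma 2, with $w_1=1$ and $w_2=f(\hat\phi;\cdot)$. These are loss-guided queries, and their total variation error is at most $2\epsilon$. Take accuracy parameter $\epsilon$, failure probability $1/(6J)$, $\mu_{\max}=U$ and $\mu_{\min}=U/(2\kappa\Lambda)$. Then $\kappa=1+O(\epsilon)$. Since $F\ge U/\Lambda$, no correct estimate is zero.

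With probability at least $1-e^{-2}-1/6>2/3$, the output with the smallest estimate satisfies
$$\min(F(\hat\phi),U)\le\frac{\kappa^2R^*}{1-6\epsilon}\le(1+C_0\epsilon)R^*$$
for an absolute $C_0\ge1$. Choose $\epsilon_0$ small enough for these estimates, with $2C_0\epsilon_0\le1$. The right side is then below $U$, so it bounds $F(\hat\phi)$ and hence $R(\hat\theta)$. For fixed $\epsilon$ and $\Lambda$ we have $K=O(d)$, so the number of calls is $d^{O(1)}e^{O(\eta d)}$.

**Lower bound.** The case $\eta=0$ is trivial. Otherwise apply Theorem 2(b) with $\Delta=2C_0\epsilon$, $\delta=1/2$ and $\Lambda_0=480C_0$. A learner that succeeds with probability $2/3$ must have
$$\ln(4Nd/\epsilon)>\frac{c\,\eta d}{8C_0^3\epsilon}.\qquad∎$$

### A.4 Proof of Theorem 4

Let $\gamma=\epsilon/126$, let $\kappa$ be as in Lemma 2, and put $\Gamma=\kappa^2/(1-2\gamma)$ and $\zeta=\gamma/(6\Gamma H)$. We replace lines 2 and 3 of Algorithm 1. Fix a step $k$, with target $q\propto f(\phi_k;\cdot)\,p$.

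**Boxes.** By (5), the coefficients $(a,v)$ of $\psi_{\mathbf x}$ lie in $[-15,15]^{d+2}$. Bisect this cube cyclically along its coordinates until every box has diameter at most $\zeta$. This gives a binary tree of depth $D=O(d\ln(d/\zeta))$. Identify a box with the set of inputs whose coefficients lie in it.

Localized queries estimate $q(B)$ through Lemma 2. We take $w_1=f(\phi_k;\cdot)$, $w_2=w_1\mathbf 1_B$, $\mu_{\max}=1$ and $\mu_{\min}=\gamma2^{-D}/\kappa$. For now, assume that every estimate satisfies the conclusion of that lemma. The estimates may otherwise depend arbitrarily on the past.

**Branching.** Start with one particle at the root, with label $1$, and proceed level by level. Consider a particle at $B$ with label $\hat\mu$. For each child $B'$ of $B$, obtain a fresh estimate $\hat\mu'$ of $q(B')$. Then create a $\mathrm{Poisson}(\hat\mu'/\hat\mu)$ number of particles at $B'$, each with label $\hat\mu'$.

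By induction on depth, the expected sum of reciprocal labels at any box is at most one. It equals one if $q(B)>\gamma2^{-D}$, because then no estimate on the path to $B$ is zero. Every label at $B$ lies in $[q(B)/\kappa,\kappa q(B)]$. Let $N_B$ count the particles at a leaf $B$, and let $N_{\rm all}=\sum_BN_B$. The leaves with $q(B)\le\gamma2^{-D}$ have total mass at most $\gamma$, so
$$\mathbb EN_B\le\kappa q(B),\qquad\mathbb EN_{\rm all}\ge(1-\gamma)/\kappa.\tag{10}$$

For the second moment, give each particle the weight $q(B)/\hat\mu\in[1/\kappa,\kappa]$. Let $W_j$ be the total weight at depth $j$. Processing the child $B'$ replaces the share $q(B')/\hat\mu$ of the parent's weight by a random amount. Given the past and $\hat\mu'$, this amount has mean at most the share and variance at most $\kappa$ times the share. The shares at depth $j$ sum to $W_j$. Hence $\mathbb EW_j\le1$ and $\mathbb EW_{j+1}^2\le\mathbb EW_j^2+\kappa$, so
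$$\mathbb EN_{\rm all}^2\le\kappa^2(1+D\kappa).$$

**Selecting a box.** Let $M=\lceil\kappa^3(1+D\kappa)/\gamma\rceil$. A *trial* runs the branching process, draws $i$ uniformly from $[M]$, and returns the box of the $i$-th leaf particle if there is one. Repeat trials until one succeeds.

By (10), a trial returns $B$ with probability at most $\kappa q(B)/M$. It succeeds with probability
$$\frac{\mathbb E\min(N_{\rm all},M)}M\ge\frac{\mathbb EN_{\rm all}-\mathbb EN_{\rm all}^2/M}M\ge\frac{1-2\gamma}{\kappa M}.$$
Both bounds hold conditionally on earlier trials. The selected box therefore equals $B$ with probability at most $\Gamma q(B)$.

**Update.** Let $\psi_k$ be a fixed cut with coefficients in the selected box $B$. One exists because $q(B)>0$. For every $\mathbf x\in B$, (3) gives
$$\langle\psi_k\rangle_k\le\langle\psi_{\mathbf x}\rangle_k+\zeta+\zeta(V_k+2)\le\langle\psi_{\mathbf x}\rangle_k+3\zeta(1+V_k).$$
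Average over $q$ within each box, use the bound $\Gamma q(B)$, and apply (6). Since $3\Gamma\zeta=\gamma/(2H)$, this proves (7). Lemma 1 gives
$$\mathbb E\left[\frac{R^*}{R(\hat\theta)}\right]\ge\frac{1-118\gamma}\Gamma\ge\left(\frac{1-2\eta}{1+2\eta}\right)^2-124\gamma.$$

**Cost and failed estimates.** Each level holds at most $\kappa$ particles in expectation. A trial thus uses at most $2D\kappa$ estimates in expectation, and the whole run uses at most $Q=4KDM\kappa^2$ in expectation.

The actual learner runs each estimate with failure probability $\gamma^2/Q$. It stops with an arbitrary output if it needs more than $Q/\gamma$ estimates or selects a box that contains no cut. Compare it with the process in which failed estimates, and estimates beyond the limit, are replaced by exact values. The analysis above applies to that process. By Markov's inequality and a union bound, the two agree with probability at least $1-2\gamma$. The total loss is at most $126\gamma=\epsilon$, and the number of calls is polynomial as claimed.

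**Converse.** Use the converse construction of Theorem 1 with distortion $1/(1-\eta)<2$. There $q_u\ge(1-\eta)q_0$ for every weight function, so the answers are within total variation $\eta$ of their targets. No learner can guarantee more than $1-\eta+\eta/(d+1)\le1-\eta/2$. ∎
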